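# Minimax error exponents for localizing a contiguous block from adaptive compressive measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exact support recovery of a contiguous $k_1\times k_2$ block, with entries at least a known level $\theta>0$, in a $d_1\times d_2$ matrix. The data are $n$ adaptively chosen linear measurements, each of norm at most one, in Gaussian noise of variance $\sigma^2$. Balakrishnan, Kolar, Rinaldo and Singh found the required signal strength up to logarithmic factors and unspecified constants. We seek the leading constant when $d_1d_2\to\infty$, $n/\log(d_1d_2)\to\infty$ and the risk vanishes. For blocks of constant height $\theta$ with $k_i=o(d_i)$, the minimax risk is $\exp\{-(1+o(1))n\theta^2E/\sigma^2\}$, where
$$E=\min\left\{\frac{k_1^2k_2^2}{2d_1d_2},\ \frac{\min(k_1,k_2)}4,\ \frac{3k_1k_2}{4(\sqrt{k_1}+\sqrt{k_2})^2}\right\}.$$
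For blocks with unequal entries the exponent is always between $\frac89E$ and $E$. It equals $E$ if the block is asymptotically square, or if the first term is at most $8/9$ of the others. When $k_1,k_2$ are only lower bounds on the side lengths, we find the exact exponent for unequal entries and every aspect ratio.

## 1. Introduction

Locating a small, faint object from aggregate measurements is a basic task in imaging and remote sensing. Balakrishnan et al. [2] modeled the object as a contiguous block in a matrix, and showed that sequentially chosen measurements can exploit this structure. Their main result (Theorem 3 in [2]) says that recovery with error probability $\alpha\le1/4$ requires
$$\frac{n\theta^2}{\sigma^2}\gtrsim\max\left\{\frac{d_1d_2}{k_1^2k_2^2},\frac1{\min(k_1,k_2)}\right\},$$
and is possible, for $n\ge\log(d_1d_2)$, once
$$\frac{n\theta^2}{\sigma^2}\gtrsim\log\frac1\alpha\cdot\max\left\{\frac{d_1d_2}{k_1^2k_2^2},\frac{\log\max(k_1,k_2)\,\log\log(k_1k_2)}{\min(k_1,k_2)}\right\}.$$
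The first term is the cost of searching for the block, and the second is the cost of fixing its edges. We ask for the threshold itself, up to a factor $1+o(1)$, as $\alpha\to0$.

### 1.1. Our contributions

All results below hold in the asymptotic regime (2.1), with $\theta$ known and every sensing matrix of norm at most one.

Our first contribution (Theorem 1) concerns blocks of known size. We find the exact error exponent for blocks of constant height and any shape. For the class of [2], which allows unequal entries, the same exponent is exact for square blocks and whenever the search cost dominates by a factor $9/8$. In the remaining cases our bounds on the critical amplitude differ by a factor of at most $\sqrt{9/8}<1.061$.

Our second contribution (Theorem 2) concerns blocks of unknown size, an extension proposed in [2]. Given lower bounds on the two side lengths, we find the exact exponent for unequal entries and all shapes.

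Section 2 gives the setup and related work, and Section 3 states the results. They are proved in Section 4, using lemmas established in the Appendix. Section 5 lists what remains open.

**Notation:** We write $[d]=\{1,\dots,d\}$, $k_-=\min(k_1,k_2)$ and $k_+=\max(k_1,k_2)$. Inner products and norms are Euclidean, also for matrices. The indicator of a set $B$ is $1_B$.

## 2. Background and problem setup

### 2.1. The measurement model

We observe
$$y_i=\langle\Theta,X_i\rangle+\epsilon_i,\qquad i\in[n],$$
with independent $\epsilon_i\sim N(0,\sigma^2)$ and $n$ fixed in advance. Each $X_i\in\mathbb R^{d_1\times d_2}$ is a possibly randomized function of the past, with $\|X_i\|\le1$ almost surely. This is the first of the two normalizations in [2]. We assume $k_i\le\max(d_i/2,1)$, which includes intervals in a vector.

A block is a product of two intervals. Its rows and columns are called *active*. We consider three classes $\mathcal C_0\subset\mathcal C\subset\mathcal C_+$:

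- $\mathcal C_0$ consists of the matrices $\theta1_B$ with $B$ a $k_1\times k_2$ block.
- $\mathcal C$, the class of [2], consists of the matrices that are at least $\theta$ on a $k_1\times k_2$ block and zero elsewhere.
- $\mathcal C_+$ is defined like $\mathcal C$, with blocks of at least $k_1$ rows and at least $k_2$ columns.

### 2.2. Support recovery

The minimax risk of a class $\mathcal F$ is
$$R(\mathcal F)=\inf\sup_{\Theta\in\mathcal F}\mathbb P_\Theta\big(\widehat B\ne\operatorname{supp}\Theta\big),$$
where the infimum is over adaptive sensing schemes and estimators $\widehat B$. Limits are taken along any sequence of problems with
$$d_1d_2\to\infty,\qquad\frac n{\log(d_1d_2)}\to\infty,\qquad\frac{n\theta^2}{\sigma^2}\min\left\{\frac{k_1^2k_2^2}{d_1d_2},k_-\right\}\to\infty.\tag{2.1}$$
The divergence may be arbitrarily slow, and $k_1,k_2$ may stay bounded.

### 2.3. Related work

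After [2], the closest work is that of Castro and Tánczos [6]. They treat intervals and other structured supports under an expected energy constraint, and do not aim at sharp constants. Krishnamurthy et al. [12] treat clusters in graphs. Butucea and Ingster [4] obtain sharp constants for detecting a directly observed submatrix, and Zheng and Wang [17] study such detection with unknown shapes. Lazzaro and Pike-Burke [13] locate a change point from a fixed number of point queries.

For active testing of finitely many simple hypotheses with a fixed sample size, Nitinawarat et al. [15] give upper and lower bounds on the exponent. Komiyama et al. [11] and Vijayan [16] describe fixed-budget exponents through variational problems and games. The use of a game against a bounded liar goes back to Berlekamp's work on feedback coding [3]. What is new here is the explicit solution of the game for blocks, whose number grows and whose entries may be unbounded nuisance parameters.

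Several of our tools are borrowed. The first lower bound construction refines the operator norm argument of [1, 2]. The screening step is in the spirit of distilled sensing [9]. The trisection step is a form of compressive binary search [8], with a geometric allocation like that of [14]. Measuring along the top eigenvector of a posterior covariance was proposed in [10], and our potential function is a tilted version of exponential weights [7]. The constant $1/2$ in the search term has a counterpart for unstructured signals in [5].

## 3. Main results

For $d=uk+r$ with integers $u\ge1$ and $0\le r<k$, put
$$\gamma(d,k)=\frac r{u+1}+\frac{k-r}u=\frac{k^2}d\left(1+\frac{r(k-r)}{k^2u(u+1)}\right).$$
This lies between $k^2/d$ and $\frac98k^2/d$, and $\gamma\sim k^2/d$ when $d/k\to\infty$. With $\gamma_i=\gamma(d_i,k_i)$, the *search exponent* is
$$E_{\rm s}=\gamma_1\gamma_2/2.$$

Our procedure has three stages. The first screens wide strips in rounds, and stops as soon as it has verified a window that meets the block. The second uses Algorithm 1 to confine each edge to a bounded number of positions. The third spends the remaining measurements on all the edges jointly.

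> **Algorithm 1 (trisection).** The input is a vector $v\in\mathbb R^d$ that can be measured in noise, a level $h$, and a tolerance $N\ge1$. Start with $I=[d]$. While $l=|I|>N$:
> 1. Let $I'$ and $I''$ be the first and the last $\lfloor2l/3\rfloor$ indices of $I$.
> 2. Measure $\langle v,1_{I'}\rangle/\sqrt l$ a total of $t_l$ times.
> 3. Replace $I$ by $I'$ if the average is at least $h\nu_l/(2\sqrt l)$, and by $I''$ otherwise.
>
> Output $I$. The numbers $t_l$ and $\nu_l$ are given in Appendix A.3.

### 3.1. Blocks of known size

Define the *edge exponent*
$$E_{\rm e}=\min\left\{\frac{k_-}4,\ \frac{3k_1k_2}{4(\sqrt{k_1}+\sqrt{k_2})^2}\right\}.$$

**Theorem 1.** *Assume (2.1). Let $E=\min(E_{\rm s},E_{\rm e})$ and $E'=\min\{E_{\rm s},\max(\frac89E_{\rm e},\frac3{16}k_-)\}$.*

1. *The minimax risks satisfy*
$$R(\mathcal C)\ge R(\mathcal C_0)\ge\exp\{-(1+o(1))\,n\theta^2E/\sigma^2\}.$$
2. *Conversely,*
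$$R(\mathcal C_0)\le\exp\{-(1-o(1))\,n\theta^2E/\sigma^2\},\qquad R(\mathcal C)\le\exp\{-(1-o(1))\,n\theta^2E'/\sigma^2\}.$$

**Remarks:**

- We always have $E'\ge\frac89E$. Moreover $E'\sim E$ if $k_1/k_2\to1$ or $E_{\rm s}\le\frac89E_{\rm e}$. In these cases, and always for $\mathcal C_0$, the critical amplitude for risk $\alpha\to0$ is $(1+o(1))\sigma\sqrt{\log(1/\alpha)/(nE)}$. For example, for the class of [2] with $k_1=k_2=k=o(d)$ and $d_1=d_2=d$, the threshold is
$$\frac{n\theta^2}{\sigma^2}\sim\max\left\{\frac{2d^2}{k^4},\frac{16}{3k}\right\}\log\frac1\alpha.$$
- The search and edge costs combine as a maximum, and not as a sum, even at the level of constants. This is because the search rarely lasts long, and passes its unused measurements to the last stage.
- The value $k_-/4$ is the exponent for testing between two adjacent blocks. It equals $E_{\rm e}$ exactly when $k_+/k_-\ge1+\sqrt3/2$. For a square, horizontal and vertical shifts compete for measurements, and $E_{\rm e}$ is $3/4$ of the two-point value.

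### 3.2. Blocks of unknown size

Define
$$E_{\rm e}^+=\begin{cases}\dfrac{7k_1k_2}{32(\sqrt{k_1}+\sqrt{k_2})^2},&k_+/k_-\le16/9,\\[3mm]\dfrac{3k_1k_2}{8(3k_++4k_-)},&16/9\le k_+/k_-\le4,\\[3mm]\dfrac{3k_-}{32},&k_+/k_-\ge4.\end{cases}$$

**Theorem 2.** *Assume (2.1) and let $E^+=\min(E_{\rm s},E^+_{\rm e})$. Then*
$$R(\mathcal C_+)=\exp\{-(1+o(1))\,n\theta^2E^+/\sigma^2\}.$$

**Remark:** Not knowing the size leaves the search exponent unchanged. It divides the edge exponent by $24/7$ for squares, and by $8/3$ when $k_+\ge4k_-$.

## 4. Proofs of main results

We prove the two theorems together, rescaling so that $\theta=1$. We pass to subsequences freely.

For $m\in\{2,4\}$ and $D_1,D_2>0$ define
$$H_m=\min\left\{\frac m{q_1D_1}+\frac m{q_2D_2}:\ q_1,q_2\le1,\ q_1+q_2=2-\frac1m\right\},$$
$$V_m(D_1,D_2)=\min\left\{\frac{m-1}{m^2}\min(D_1,D_2),\ \frac1{H_m}\right\}.\tag{4.1}$$
The function $V_m$ is nondecreasing and homogeneous of degree one. The minimizer in $H_m$ is $q_s=\min\{1,(\kappa D_s)^{-1/2}\}$ for some $\kappa>0$. Hence, for $D_1\le D_2$,
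$$H_m=\begin{cases}\frac{m^2}{2m-1}\big(D_1^{-1/2}+D_2^{-1/2}\big)^2,&D_2/D_1\le m^2/(m-1)^2,\\[1mm]\frac m{D_1}+\frac{m^2}{(m-1)D_2},&\text{otherwise.}\end{cases}$$
The second expression is always an upper bound on $H_m$. So $V_m=1/H_m$ implies $D_2\le mD_1$. Substitution gives
$$2E_{\rm e}=V_2(2k_1,2k_2),\qquad2E^+_{\rm e}=V_4(k_1,k_2).\tag{4.2}$$
Both edge exponents lie in $[k_-/20,k_-/4]$, and $E_{\rm s}$ lies between $\frac12$ and $1$ times $k_1^2k_2^2/(d_1d_2)$.

### 4.1. Proof of the lower bounds

We compare with an auxiliary law under which the signal may change during the experiment.

**Lemma 1.** *Let $\mathbb Q$ be the law of a procedure run on outcomes $y_i=\langle\Gamma_i,X_i\rangle+\epsilon_i$, where $\Gamma_i$ is a function of the past. Suppose that $\mathbb Q(G)\ge c>0$ and that $\sum_i\langle\Theta-\Gamma_i,X_i\rangle^2\le2\sigma^2\ell$ on the event $G$. Then*
$$\mathbb P_\Theta(G)\ge\tfrac c2\exp\big\{-\ell-2\sqrt{\ell\log(2/c)}\big\}.$$

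**Lemma 2.** *There is a positive vector $\xi\in\mathbb R^d$ with $\|\xi\|^2=\langle\xi,1_I\rangle=\gamma(d,k)$ for every interval $I$ of length $k$. There is also a law on these intervals, with atoms at most $1/\lfloor d/k\rfloor$, under which $\mathbb E\,1_I1_I^T$ has largest eigenvalue $\gamma(d,k)$.*

We use the first construction when the search exponent is the smaller one, and the second otherwise.

**Construction 1:** Here $E_{\rm s}\le k_-$, so $d_1d_2/(k_1k_2)\ge k_+/2$. Therefore $(d_1d_2/(k_1k_2))^3\ge d_1d_2/4\to\infty$. The product $\pi$ of the two laws in Lemma 2 is thus a law on blocks whose atoms tend to zero.

Take $\Gamma_i=0$ and put $a_B=\sum_i\langle1_B,X_i\rangle^2$. On every sample path,
$$\sum_B\pi(B)a_B\le n\gamma_1\gamma_2=2nE_{\rm s}.$$
Fix $\delta\in(0,1)$. By Markov's inequality, the blocks $B\ne\widehat B$ with $a_B\le2(1+\delta)nE_{\rm s}$ have $\pi$-mass at least $\delta/2-o(1)$. By Fubini's theorem, some fixed $B$ has both properties with $\mathbb Q$-probability at least $\delta/4$. Lemma 1 with $\Theta=1_B$ gives
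$$R(\mathcal C_0)\ge\exp\{-(1+\delta+o(1))nE_{\rm s}/\sigma^2\}.$$
This also bounds the risks of the larger classes, and $\delta$ is arbitrary.

**Construction 2:** Assume $k_1\le k_2$. Now $k_1/20\le E_{\rm s}$, which forces $k_2\to\infty$. Let $V=V_m(D_1,D_2)$ be the relevant quantity in (4.2), with $m=2$ for $\mathcal C_0$ and $m=4$ for $\mathcal C_+$.

We choose a central signal $\Theta_0=1_{B_0}$ and neighbors $\Theta_j=1_{B_j}=\Theta_0+h_j$. If the first term attains the minimum in (4.1), we use $m$ horizontal neighbors. Otherwise we also use $m$ vertical neighbors, and in that case $k_1\ge k_2/4\to\infty$.

- For $\mathcal C_0$, the block $B_0$ has size $k_1\times k_2$. Its neighbors are its shifts by one step.
- For $\mathcal C_+$, the block $B_0$ has one extra column, and also one extra row if vertical neighbors are used. A neighbor moves a single side one step in or out.

There is room for these blocks because $k_i\le d_i/2$ in each direction used. Write $D_{(j)}=D_1$ for horizontal neighbors and $D_{(j)}=D_2$ for vertical ones, so that $\|h_j\|^2\sim D_{(j)}$. Two differences $h_j$ in the same direction have disjoint supports, and two in different directions share at most one entry. Hence
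$$\sum_j\langle h_j,X\rangle^2/D_{(j)}\le1+o(1)\quad\text{uniformly over }\|X\|\le1.\tag{4.3}$$

If only horizontal neighbors are used, put $q_j=1-1/m$. Otherwise let $q_j$ be the coordinate of the minimizer in $H_m$ for the direction of $j$. In both cases, for some $\kappa>0$,
$$q_j=\min\{1,(\kappa D_{(j)})^{-1/2}\}\ge\tfrac12,\qquad\sum_j(1-q_j)=1,\qquad\sum_j\frac1{q_jD_{(j)}}=\frac1V.$$
Set $b_j=V\{1-\kappa(1-q_j)^2D_{(j)}\}$, which is nonnegative since $q_j\ge1/2$. Whether $q_j<1$ or $q_j=1$, we have
$$\frac1{D_{(j)}}-\kappa(1-q_j)^2=\frac1{q_jD_{(j)}}-\kappa(1-q_j).$$
Summing over $j$ gives $\sum_jb_j/D_{(j)}=1-\kappa V$. In particular $\kappa V\le1$.

Define $\mathbb Q$ as follows. Up to time $t_0=\lceil(1-\kappa V)n\rceil$, take $\Gamma_i=\Theta_0$. Put $a_j=\sum_{i\le t_0}\langle h_j,X_i\rangle^2$, and let $j^*$ minimize $a_j-nb_j$. After time $t_0$, take $\Gamma_i=\Theta_0+q_{j^*}h_{j^*}$.

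By (4.3), $\sum_j(a_j-nb_j)/D_{(j)}\le o(n)$. Since $\sum_j1/D_{(j)}\ge1/(2V)$, we get $a_{j^*}\le nb_{j^*}+o(nV)$. Also $n-t_0\le\kappa Vn$. So on $\{j^*=j\}$,
$$\sum_i\langle\Theta_0-\Gamma_i,X_i\rangle^2\le\kappa Vn\,q_j^2\|h_j\|^2\le(1+o(1))nV,$$
$$\sum_i\langle\Theta_j-\Gamma_i,X_i\rangle^2\le a_j+\kappa Vn(1-q_j)^2\|h_j\|^2\le(1+o(1))nV.$$
Some $j$ has $\mathbb Q(j^*=j)\ge1/8$. For this $j$, one of the events $\{j^*=j,\widehat B\ne B_0\}$ and $\{j^*=j,\widehat B\ne B_j\}$ has $\mathbb Q$-probability at least $1/16$. By Lemma 1 the risk is at least $\exp\{-(1+o(1))nV/(2\sigma^2)\}$. In view of (4.2), this proves the lower bounds. ∎

### 4.2. Proof of the upper bounds

We need three more lemmas. The first analyzes Algorithm 1.

**Lemma 3.** *Let $v\in\mathbb R^d$ be at least $h$ on an interval of at least $k$ indices, and zero elsewhere. With a budget of $t\ge6\log(2d)$ measurements, Algorithm 1 returns an interval of at most $N$ indices. It contains the first index of the support except with probability at most*
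$$11\exp\{-c\,th^2\sigma^{-2}\min(k^2/d,N)\},$$
*where $c>0$ is universal. If the support is known to end within distance $C_0k$ of $d$, the minimum can be replaced by $N$, with $c$ depending on $C_0$.*

A *ladder with gap $D$* is the set of $z\in\mathbb R^p$ having a *label* $a\in\{0,\dots,p\}$ such that $z_j\ge\sqrt D/2$ for $j\le a$ and $z_j\le-\sqrt D/2$ for $j>a$. A *flat ladder* is the subset on which all these inequalities are equalities. A *double ladder* is a product of two ladders with the same gap, labeled by the pair of labels.

Let $q\in(0,1)$. A finitely supported law $\mu$ on a labeled set is *$q$-balanced* if some label has mass exactly $1-q$, or if every label has mass at most $1-q$. Let $\lambda(\mu)$ be the largest eigenvalue of the covariance of $\mu$. A labeled set has *type $(m,D)$* if, for every $q$ and every $q$-balanced $\mu$,
$$\lambda(\mu)\ge Df_m(q),\qquad\text{where }f_m(q)=q\min(1-q,1/m).$$

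**Lemma 4.** *With gap $D$, a flat ladder has type $(2,D)$, a ladder has type $(2,\frac89D)$, and a double ladder has type $(4,D)$.*

**Lemma 5.** *For all $N\ge1$ and $\delta\in(0,1)$ there is an integer $K$ with the following property. Let $Z^1,Z^2$ be labeled sets of types $(m,D_1)$ and $(m,D_2)$, with $m\in\{2,4\}$, each of dimension at most $2N$ and with at most $N^2$ labels. Then there is a deterministic adaptive strategy that makes $K$ queries $x_t$ with $\|x_t\|\le1$, receives answers $y_t$, and returns both labels of $z\in Z^1\times Z^2$ whenever*
$$\sum_{t\le K}(y_t-\langle x_t,z\rangle)^2\le(1-\delta)K\,V_m(D_1,D_2).\tag{4.4}$$

Let $\bar E$ be the exponent to be attained, namely $E$, $E'$ or $E^+$. Put $\Lambda=n\bar E/\sigma^2$, which tends to infinity by (2.1). Note that
$$\frac{\bar E}{k_1k_2}\le\min\left\{\frac{k_1k_2}{d_1d_2},\frac1{k_+}\right\}\le(d_1d_2)^{-1/3}\to0.\tag{4.5}$$
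After transposing if necessary, $d_2/k_2\ge d_1/k_1$. We may assume that each of $k_1$, $k_2$ and $d_2/k_2$ is bounded or tends to infinity. Fix a small $\delta>0$. All bounds below hold far enough along the sequence.

**Stage 1 (screening).** We seek an interval $J$ of at most $C_0k_2$ columns, at least $k_2$ of them active, where $C_0$ is a constant. If $d_2/k_2$ is bounded, take $J=[d_2]$ and set $T=0$.

Otherwise choose integers $M\to\infty$ with $M^2=o(\min\{d_2/k_2,\Lambda,n/\log(d_1d_2)\})$. Put $M'=\lceil\sqrt M\rceil$ and $b=\lceil d_2/M\rceil$, and define the strips
$$S_j=\big((j-1)b,\ jb+k_2\big]\cap[d_2],\qquad j\in[M].$$
Call a strip *full* if it has at least $k_2$ active columns, and *idle* if it has none. Some strip is full. A strip that is neither contains the first or the last active column, so there are at most four such strips.

A round has two parts. In the first, we measure each matrix $\xi1_{S_j}^T/\sqrt{\gamma_1(b+k_2)}$ a total of $\lfloor\delta n/M\rfloor$ times, where $\xi\in\mathbb R^{d_1}$ comes from Lemma 2. We retain the $M'+4$ strips with the largest averages.

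Idle strips have mean zero. Full strips have mean at least $\mu_0$, where $\mu_0^2=\gamma_1k_2^2/(b+k_2)\sim2ME_{\rm s}$. If no full strip is retained, then either a fixed full strip has average at most $\delta\mu_0$, or $M'$ idle strips have averages at least $\delta\mu_0$. Put $x=\lfloor\delta n/M\rfloor\mu_0^2/(2\sigma^2)\ge(1-o(1))\delta\Lambda$. The probability of retaining no full strip is at most
$$e^{-(1-\delta)^2x}+2^Me^{-M'\delta^2x}\le e^{-(1-2\delta)\delta\Lambda}.\tag{4.6}$$

In the second part, put $t=\lfloor\delta^2n/(2M'+8)\rfloor$ and do the following for each retained strip.

1. Run Algorithm 1 with budget $t$ on the column sums of the strip divided by $\sqrt{d_1}$, with $h=k_1/\sqrt{d_1}$ and $k=N=k_2$. Extend its output by $k_2$ columns to the right, within $[d_2]$, to get a window $J'$.
2. Measure $1_{[d_1]\times J'}/\sqrt{2d_1k_2}$ a total of $t$ times. Accept $J'$ if the average is at least $k_1k_2/(2\sqrt{2d_1k_2})$.

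Stop after the first round $T$ in which a window is accepted. Widen one accepted window by $k_2$ on both sides to get $J$. Give up if nothing is accepted within $T_0=\lfloor(1-2\delta)/(\delta+\delta^2)\rfloor$ rounds.

The second part can fail in three ways. Algorithm 1 may fail on a full strip, a window with $k_2$ active columns may be rejected, or a window with none may be accepted. By Lemma 3 and the Gaussian tail bound, each failure has probability at most $11\exp(-c\,tME_{\rm s}/\sigma^2)$. Here $tME_{\rm s}/\sigma^2\gtrsim\delta^2\sqrt M\Lambda$. So the event $G$ that no such failure occurs has $\mathbb P(G^c)\le e^{-\Lambda}$. On $G$, any interval $J$ that is produced has the required properties with $C_0=4$, and (4.6) gives
$$\mathbb P(T>j,\ G)\le e^{-j(1-2\delta)\delta\Lambda},\qquad j\le T_0.\tag{4.7}$$

**Stage 2 (approximate edges).** Let $N$ be a large constant. Put $N_i=N$ if $k_i\to\infty$, and $N_i=1$ otherwise. We make four calls to Algorithm 1, each with budget $\lfloor\delta n/4\rfloor$.

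First apply it, from both ends, to the row sums over $J$ divided by $\sqrt{|J|}$, with $h^2=k_2/C_0$, $k=k_1$ and tolerance $N_1$. If both calls succeed, we know a set $\mathcal R$ of $k_1-2(N_1-1)\sim k_1$ rows that are certainly active.

Next consider the column sums over $\mathcal R$ divided by $\sqrt{|\mathcal R|}$, restricted to columns $1,\dots,\max J$. Their support has at least $k_2$ indices and ends in $J$. So the second form of Lemma 3, with $h^2=|\mathcal R|$ and tolerance $N_2$, locates the first active column. The last active column is treated symmetrically.

This stage fails with probability at most
$$44\exp\{-c\,\delta n\sigma^{-2}\min(k_1^2k_2/d_1,\ k_2N_1,\ k_1N_2)\}.$$
Each term in the minimum is at least $N\bar E$. Indeed, the first is at least $(d_2/k_2)\bar E$, which suffices if $d_2/k_2\to\infty$. Otherwise it has order $k_1k_2$, and (4.5) applies. For the other two terms, use $\bar E\le k_-$ when $N_i=N$, and (4.5) when $k_i$ is bounded. We fix $N$ so large that the failure probability is at most $e^{-\Lambda}$.

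**Stage 3 (exact edges).** Suppose first that the size is known. The possible first columns now form an interval $\{u,\dots,u+p\}$ with $p<N_2$. For $u\le c<u+p$, put
$$U_c=\big(1_{\mathcal R\times\{c+k_2\}}-1_{\mathcal R\times\{c\}}\big)/\sqrt{2|\mathcal R|}.$$
Exactly one of the columns $c$ and $c+k_2$ is active, and it is the latter precisely when the block starts after $c$. Thus $(\langle\Theta,U_c\rangle)_c$ lies in a ladder with gap $2|\mathcal R|\sim2k_1$, whose label gives the first active column. Using certainly active columns, we get a ladder with gap $(2-o(1))k_2$ for the rows. Both ladders are flat if $\Theta\in\mathcal C_0$.

If the size is unknown, use $U_c=1_{\mathcal R\times\{c\}}/\sqrt{|\mathcal R|}$ for each undecided column $c$. Subtract the known constant $\sqrt{|\mathcal R|}/2$ from each $\langle\Theta,U_c\rangle$, and order the columns on each side from the inside outward. This gives a double ladder with gap $(1-o(1))k_1$. The rows give one with gap $(1-o(1))k_2$.

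In both cases the matrices for the columns are supported on certainly active rows, and those for the rows on undecided rows. So all these matrices are orthonormal, and every query in Lemma 5 is an admissible measurement. Lemma 4 and (4.2) show that Lemma 5 applies with $V_m(D_1,D_2)\ge(2-o(1))\bar E$, as follows.

| Class | Sets $Z^1,Z^2$ | $V_m/2$, up to $1-o(1)$ |
|---|---|---|
| $\mathcal C_0$ | two flat ladders | $E_{\rm e}$ |
| $\mathcal C$ | two ladders | $\frac89E_{\rm e}$ |
| $\mathcal C$ | one double ladder and a single point | $\frac3{16}k_-$ |
| $\mathcal C_+$ | two double ladders | $E_{\rm e}^+$ |

In the third line, the row and column ladders form one double ladder with the smaller of their gaps. A single point has every type, so we may take $D_2=4D_1$. For $\mathcal C$ we use the better of its two lines.

At least $n_T=n\{1-\delta-T(\delta+\delta^2)\}\ge\delta n$ measurements remain. Answer each of the $K$ queries by the average of $\lfloor n_T/K\rfloor$ measurements. The left side of (4.4) is then distributed as $\sigma^2\chi^2_K/\lfloor n_T/K\rfloor$, and $K$ does not vary along the sequence. Chernoff's bound gives $\mathbb P(\chi^2_K>x)\le\delta^{-K/2}e^{-(1-\delta)x/2}$. So, given that the earlier stages succeed, this stage fails with probability at most $\exp\{-(1-2\delta)\Lambda n_T/n\}$.

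**Combining the stages.** By (4.7), uniformly over the class, the error probability is at most
$$2e^{-\Lambda}+e^{-(1-2\delta)T_0\delta\Lambda}+\sum_{j=0}^{T_0}\exp\big\{-(1-2\delta)\Lambda\,[(j-1)\delta+n_j/n]\big\}.$$
Here $T_0\delta\ge1-4\delta$ and $(j-1)\delta+n_j/n=1-2\delta-j\delta^2\ge1-3\delta$. The total is eventually at most $e^{-(1-6\delta)\Lambda}$. Since $\delta$ is arbitrary, Theorems 1 and 2 follow. ∎

## 5. Extensions and discussion

One case is not settled exactly. For non-square blocks of known size with unequal entries and $E_{\rm s}>\frac89E_{\rm e}$, we only place the exponent between $E'$ and $E$. The loss arises solely in the second assertion of Lemma 4, and we do not know whether $E$ is attainable there.

Our results describe the logarithm of a vanishing risk, and not the risk at a fixed level. They use the almost sure norm constraint, and do not cover constraints that hold only in expectation. Finally, the third stage uses a net whose size is independent of the matrix but grows quickly as $\delta\to0$. A simpler rule with the same exponent would be of practical interest.

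## Appendix A: Additional technical results

### A.1. Proof of Lemma 1

Put $a_i=\langle\Theta-\Gamma_i,X_i\rangle/\sigma$, $S=\sum_ia_i\epsilon_i/\sigma$ and $A=\sum_ia_i^2$. The sensing rule is the same under both laws, so $d\mathbb P_\Theta/d\mathbb Q=e^{S-A/2}$. For every $t$ we have $\mathbb E_{\mathbb Q}e^{-tS-t^2A/2}=1$. Hence $\mathbb Q(S\le-x,\ A\le2\ell)\le e^{-x^2/(4\ell)}$, which equals $c/2$ at $x=2\sqrt{\ell\log(2/c)}$. On the rest of $G$, the likelihood ratio is at least $e^{-x-\ell}$. ∎

### A.2. Proof of Lemma 2

Write $d=uk+r$. Let $\xi_i=1/(u+1)$ if $i$ is congruent modulo $k$ to one of $1,\dots,r$, and $\xi_i=1/u$ otherwise. An interval of length $k$ meets each residue class once, so $\langle\xi,1_I\rangle=\gamma$. The two kinds of classes have $u+1$ and $u$ members, so $\|\xi\|^2=\gamma$.

For $j\in[u]$, give mass $\frac{u+1-j}{u(u+1)}$ to $((j-1)k,jk]$, and mass $\frac j{u(u+1)}$ to its shift by $r$. The masses sum to one, the atoms are at most $1/u$, and $\mathbb E1_I=\xi$. Therefore $(\mathbb E1_I1_I^T)\xi=\gamma\xi$. A positive eigenvector of a nonnegative matrix belongs to its largest eigenvalue. ∎

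### A.3. Proof of Lemma 3

Let $a$ be the first index of the support, and suppose $a\in I=I'\cup I''$. If $a\notin I'$, the measurement has mean zero. If $a\notin I''$, then $I'$ has at least $2\lfloor2l/3\rfloor-l+1\ge l/6$ indices from $a$ onward. At least $\nu_l=\min(k,l/6)$ of them lie in the support.

Under the additional assumption, the support has length at least $(d-a+1)/(1+C_0)$. We then take $\nu_l=l/(6+6C_0)$ instead.

Put $r_l=\nu_l^2/l$. The step at length $l$ loses $a$ with probability at most $\exp\{-t_lh^2r_l/(8\sigma^2)\}$. Let $r=\min(k^2/d,N/36)$ in the first case and $r=N/(6+6C_0)^2$ in the second. Then $u_l=\sqrt{r/r_l}$ satisfies
$$u_l\le\min\big\{1,\sqrt{l/d}+\sqrt{N/l}\big\}.$$
The lengths visited are deterministic and shrink by a factor of at least $3/2$, so $\sum_lu_l\le11$.

Take $t_l=\lceil tu_l/22\rceil$. This uses at most $t/2+\log_{3/2}d\le t$ measurements. With $A=th^2r/(176\sigma^2)$, the failure probability is at most $\sum_le^{-A/u_l}$. If $A\ge1$, then $e^{-A/u_l}\le u_le^{-A}$, and the sum is at most $11e^{-A}$. If $A<1$, the bound $11e^{-A}$ is trivial. ∎

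### A.4. Proof of Lemma 4

Scale so that $D=1$. Let $\mu$ be $q$-balanced and put $\lambda=\lambda(\mu)$. If the values of a unit linear functional on two disjoint events $F,F'$ are separated by $\Delta$, then its variance is at least $\Delta^2\mu(F)\mu(F')/(\mu(F)+\mu(F'))$.

Fix a reference label. Each ladder gives two events, namely that its label is above or below the reference. Call these events $A_i$, let $\alpha_i$ be their masses, and let $U$ be the mass of their union. Each nonempty $A_i$ has its own signed coordinate $\zeta_i$, which is at least $1/2$ on $A_i$ and at most $-1/2$ off $A_i$. The functionals $\zeta_i$ and $(\zeta_i-\zeta_j)/\sqrt2$ give
$$\lambda\ge\alpha_i(1-\alpha_i),\qquad\lambda(x+y)\ge2xy\quad\text{for }x=\mu(A_i\setminus A_j),\ y=\mu(A_j\setminus A_i).\tag{A.1}$$

We may assume that $U\ge q$ and that all $\alpha_i\le1/2$. Indeed, if every label has mass at most $1-q$, take a coordinatewise median as the reference. Otherwise take the label of mass $1-q$, so that $U=q$. If now some $\alpha_i>1/2$, then $\alpha_i\le q$ gives $\lambda\ge q(1-q)\ge f_m(q)$, and we are done.

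**Flat ladder.** The covariance matrix of $(1_{A_1},1_{A_2})$ has largest eigenvalue at most $\lambda$. Its characteristic polynomial is
$$\chi(t)=(t-\alpha_1+\alpha_1^2)(t-\alpha_2+\alpha_2^2)-\alpha_1^2\alpha_2^2.$$
If $U\le1/2$, then $\chi(U/2)=\frac14(\alpha_1-\alpha_2)^2(2U-1)\le0$. If $U\ge1/2$, then $0\le(\frac12-\alpha_1)(\frac12-\alpha_2)\le\alpha_1\alpha_2$, so $\chi(1/4)\le0$. Hence $\lambda\ge\frac12\min(U,\frac12)\ge f_2(q)$.

**Ladder.** Let $\alpha_1\ge\alpha_2$. If $\alpha_1\le2U/3$, then $\lambda\ge2\alpha_1\alpha_2/U\ge4U/9$. Otherwise use $\lambda\ge\alpha_1(1-\alpha_1)$. This is at least $2/9$ when $\alpha_1\ge1/3$, and at least $4U/9$ when $\alpha_1<1/3$. Hence $\lambda\ge\frac49\min(U,\frac12)\ge\frac89f_2(q)$.

**Double ladder.** Since $f_4(q)\le\min(q/4,3/16)$, it suffices to show that $\lambda<3/16$ implies $U\le4\lambda$. In this case (A.1) gives $\lambda>0$ and $\alpha_i<1/4$, hence $\alpha_i\le\frac43\lambda$.

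From now on measure all masses in units of $\lambda$. For $x,y$ as in (A.1),
$$1\le x\le\tfrac43\quad\Longrightarrow\quad y\le\frac x{2x-1}\le1-\tfrac35(x-1).\tag{A.2}$$
Let $\alpha_1=1+e$ be the largest of the four masses, and let $A_2$ belong to the same ladder as $A_1$. If $e\le0$, then $U\le4$. Otherwise, since the two events of one ladder are disjoint, (A.2) gives
$$\alpha_1+\alpha_2\le2+\tfrac25e,\qquad\alpha_3+\alpha_4\le2+\tfrac25e.$$
For $j=3,4$, let $o_j$ be the mass of $A_1\cap A_j$. Let $W$ be the mass of $(A_3\cup A_4)\setminus A_1$. If $o_3+o_4\ge e$, then $W\le2-\frac35e$. If not, (A.2) applies with $x=1+e-o_j$ for both $j$, and
$$W\le2-\tfrac35(2e-o_3-o_4)\le2-\tfrac35e.$$
In either case $U\le\alpha_1+\alpha_2+W\le4$. ∎

### A.5. Proof of Lemma 5

Scale so that $1=D_1\le D_2$, and write $V=V_m(D_1,D_2)$. Lowering $D_2$ preserves the type assumption. The quantity $1/H_m$ is continuous and increasing in $D_2$, and at $D_2=1$ it equals $(2m-1)/(4m^2)<(m-1)/m^2$. So we may lower $D_2$, without changing $V$, until
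$$\frac7{64}\le V=\frac1{H_m}\le\frac{m-1}{m^2},\qquad1\le D_2\le m.\tag{A.3}$$

**Step 1: reduction to finite sets.** Choose a small $\eta>0$ and then a large integer $P$, both depending only on $N$ and $\delta$. Constants in $O(\cdot)$ depend only on $N$ and $\eta$. Put
$$K=P^3+4N\lceil\eta P^3\rceil\le(1+5N\eta)P^3.$$
First query every coordinate $\lceil\eta P^3\rceil$ times, padding with zero queries so that $P^3$ queries remain. The right side of (4.4) is at most $P^3$. So under (4.4), each average is within $\eta^{-1/2}$ of the true coordinate. This confines $z=(z^1,z^2)$ to a box.

For $s=1,2$, choose a set $\widetilde Z^s\subset Z^s$ of size $O(1)$ and diameter $O(1)$, such that every point of $Z^s$ in the box is within $\eta$ of a point of $\widetilde Z^s$ with the same label. Let $\tilde z^s$ be such a point for $z^s$.

Each remaining query is a unit vector in one factor $s$. We clip its answer to the interval spanned by $\{\langle x,\zeta\rangle:\zeta\in\widetilde Z^s\}$, which can only move it closer to each of these values. For $\zeta\in\widetilde Z^s$ define the loss
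$$\ell_s(\zeta)=P^{-3}\sum(y_t-\langle x_t,\zeta\rangle)^2,$$
summed over the clipped answers received so far in factor $s$. One query changes a loss by $O(P^{-3})$. By (4.4) and the triangle inequality, the final losses satisfy, for small $\eta$,
$$\ell_1(\tilde z^1)+\ell_2(\tilde z^2)\le\big(\sqrt{(1-\delta)(1+5N\eta)V}+\eta\big)^2\le(1-\delta/2)V.$$

Let $L_s=\min\ell_s$, and call the label of a minimizer the *leader*. Let $L_s+g_s$ be the smallest loss among the other labels. We output the two final leaders. If the leader in factor $s$ is wrong, the left side of the last display is at least $L_1+L_2+g_s$. It therefore suffices to ensure, for arbitrary answers, that at the end
$$L_1+L_2+g_s\ge V-O(P^{-1/2})\tag{A.4}$$
for each $s$ such that $\widetilde Z^s$ has at least two labels.

**Step 2: one batch.** Fix such an $s$ and any $q\in(0,1)$. We claim that, from any state, $P^2$ queries in factor $s$ can ensure the increment
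$$\Delta(L_s+qg_s)\ge D_sf_m(q)/P-O(P^{-2}),\tag{A.5}$$
uniformly in $q$. We call this a *batch $(s,q)$*. Define
$$F=\min_a\min_{\beta\ge0}\sum_{\zeta\in\widetilde Z^s}\exp\Big\{-P^2\ell_s(\zeta)+\beta\big(\mathbb I\{\operatorname{label}(\zeta)\ne a\}-q\big)\Big\}.$$
The minimum is attained, because $q<1$ and there are at least two labels. We have
$$e^{-P^2(L_s+qg_s)}\le F\le|\widetilde Z^s|\,e^{-P^2(L_s+qg_s)}.\tag{A.6}$$
For the upper bound, take $a$ to be the leader and $\beta=P^2g_s$. For the lower bound, if $a$ is not the leader, then one term is at least $e^{-P^2L_s}$. If $a$ is the leader, the sum contains the terms $e^{-P^2L_s-\beta q}$ and $e^{-P^2(L_s+g_s)+\beta(1-q)}$. Their geometric mean with weights $1-q$ and $q$ is the left side of (A.6).

Let $\mu$ be the law proportional to the summands at a minimizing pair $(a,\beta)$. If $\beta>0$, the derivative in $\beta$ vanishes, so label $a$ has mass $1-q$. If $\beta=0$, then $(a',0)$ is a minimizer for every label $a'$. The right derivatives are then nonnegative, so every label has mass at most $1-q$. In both cases $\mu$ is $q$-balanced.

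Query a top unit eigenvector $x$ of the covariance of $\mu$. Whatever the answer $y$,
$$\mathbb E_\mu(y-\langle x,\zeta\rangle)^2\ge\lambda(\mu)\ge D_sf_m(q).$$
Evaluating the new sum at the old pair $(a,\beta)$ gives
$$F_{\rm new}\le F\,\mathbb E_\mu e^{-(y-\langle x,\zeta\rangle)^2/P}\le F\exp\{-D_sf_m(q)/P+O(P^{-2})\}.$$
Repeating this $P^2$ times and applying (A.6) proves (A.5).

**Step 3: scheduling the $P$ batches.** If only one factor has two or more labels, give it every batch, with $q=1-1/m$. Then (A.3) and (A.5) imply (A.4). So assume that both factors have at least two labels.

Let $(q_1,q_2)$ be the minimizer in $H_m$, and put
$$v_s=D_sq_s(1-q_s),\qquad w_s^*=\frac{mV}{q_sD_s}.$$
Since $V=1/H_m$ and $\sum_sm(1-q_s)=1$, we have $w_1^*+w_2^*=1$ and $w_1^*v_1+w_2^*v_2=V$. Since $1-q_s\le1/m$, we have $D_sf_m(q_s)=v_s$. By (A.3), $w_s^*q_s\le1-1/m$, so $D_sf_m(w_s^*q_s)=V$. Concavity of $f_m$ now gives, for every probability vector $(w_1,w_2)$,
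$$w_s\ge w_s^*\quad\Longrightarrow\quad D_sf_m(w_sq_s)\ge w_1v_1+w_2v_2,\tag{A.7}$$
because equality holds at $w_s=w_s^*$ and at $w_s=1$.

Relabel the factors so that $v_1\le v_2$. Let $\tau$ be the fraction of batches remaining, and define
$$\Psi_s=L_1+L_2+q_sg_s+\tau v_s.$$
A batch changes each $\Psi_s$ by $O(1/P)$.

*First phase.* While $\Psi_1<\Psi_2$, run the batch $(1,w_1^*q_1)$. The quantity $w_1^*\Psi_1+w_2^*\Psi_2$ starts at $V$, and by (A.5) it loses at most $O(P^{-2})$ per batch. Throughout this phase $g_2=0$, so the phase ends no later than $\tau=0$. When it ends, $|\Psi_1-\Psi_2|=O(1/P)$. Hence both $\Psi_s$ are then at least $V-O(1/P)$.

*Second phase.* Put
$$\Psi=-P^{-1/2}\log\big(e^{-\sqrt P\Psi_1}+e^{-\sqrt P\Psi_2}\big),\qquad w_s=e^{-\sqrt P(\Psi_s-\Psi)}.$$
At the start of this phase, $\Psi\ge V-O(P^{-1/2})$. Since $w_1+w_2=1$, some $s$ has $w_s\ge w_s^*$. Run the batch $(s,w_sq_s)$. By (A.5) and (A.7),
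$$w_1\Delta\Psi_1+w_2\Delta\Psi_2=\Delta L_s+w_sq_s\Delta g_s-(w_1v_1+w_2v_2)/P\ge-O(P^{-2}).$$
As a function of $(\Psi_1,\Psi_2)$, $\Psi$ has gradient $(w_1,w_2)$ and second derivatives $O(\sqrt P)$. So $\Delta\Psi\ge-O(P^{-3/2})$. Repeat with updated weights until $\tau=0$. At that time, for both $s$,
$$L_1+L_2+g_s\ge\Psi_s\ge\Psi\ge V-O(P^{-1/2}),$$
which is (A.4). ∎

## References

[1] E. Arias-Castro. Detecting a vector based on linear measurements. *Electron. J. Stat.*, 2012.

[2] S. Balakrishnan, M. Kolar, A. Rinaldo and A. Singh. Recovering block-structured activations using compressive measurements. *Electron. J. Stat.*, 2017.

[3] E. R. Berlekamp. *Block coding with noiseless feedback*. PhD thesis, MIT, 1964.

[4] C. Butucea and Yu. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 2013.

[5] R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. arXiv:1206.0648.

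[6] R. M. Castro and E. Tánczos. Adaptive compressed sensing for support recovery of structured sparse sets. arXiv:1410.4593.

[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] M. A. Davenport and E. Arias-Castro. Compressive binary search. arXiv:1202.0937.

[9] J. Haupt, R. M. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 2011.

[10] S. Ji, Y. Xue and L. Carin. Bayesian compressive sensing. *IEEE Trans. Signal Process.*, 2008.

[11] J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.

[12] A. Krishnamurthy, J. Sharpnack and A. Singh. Recovering graph-structured activations using adaptive compressive measurements. arXiv:1305.0213.

[13] J. Lazzaro and C. Pike-Burke. Fixed-budget change point identification in piecewise constant bandits. *AISTATS*, 2025.

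[14] M. L. Malloy and R. D. Nowak. Near-optimal compressive binary search. arXiv:1203.1804.

[15] S. Nitinawarat, G. Atia and V. V. Veeravalli. Controlled sensing for multihypothesis testing. arXiv:1205.0858.

[16] S. Vijayan. Towards minimax optimal algorithms for active simple hypothesis testing. Preprint, 2025.

[17] Z. Zheng and Y. Wang. Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
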